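# The cost of not selecting covariates: efficiency bounds for $R^2$ priors in randomised trials with a constant effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates in randomised trials are often selected for fear that a large model will estimate the treatment effect imprecisely. We bound the cost of keeping all of them. We assume a constant effect and a *spherical* trial: either the dose is normally distributed, or the model is linear and the covariates and untreated outcomes are jointly normal. In the second case the treatment may be binary.

Take a flat prior on the effect, a beta prior on $R^2$ and a matching power prior on the noise variance. Then the posterior mean is unbiased. Its root mean squared error and the root mean posterior variance are at most $1+O(1/n)$ times the unadjusted standard error. This factor is explicit and does not depend on the number $p$ of covariates, the true regression function or the shape of the prior.

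For R2D2 priors with $R^2$ bounded away from one, we also prove a finite-sample oracle inequality against sparse submodels. Unit Dirichlet concentration gives a transition at $p=n^2$, up to logarithms. Below it, under normal noise, the full model matches the best submodel of fixed size with bounded coefficients. Above it, for independent standardised normal covariates, the full model is equivalent to no adjustment. An asymptotic upper bound covers coin-flip assignment with arbitrary covariates, under additional conditions on the posterior.

## 1 Introduction

A modeller analysing a randomised trial can ignore the covariates and still estimate the treatment effect without bias. The reason to include them is precision. Since a large model can also lose precision, it is tempting to select a few.

Riha et al. (2026) argue that a suitable prior can replace selection. They propose predictively consistent priors, under which the prior variance of the signal stabilises as the model grows. In their trial experiment with 150 units, 100 covariates and a weak signal, independent normal priors raise the root mean squared error from 0.27 to 0.30. A *split* prior, with R2D2 on the covariates and a separate prior on the treatment, keeps it at 0.27. Their theory conditions on the hyperparameters, and they leave open which prior properties a causal analysis needs.

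We give an answer for precision, with all hyperparameters integrated out. The effect is constant throughout, and the first three results concern spherical trials with a flat prior on the effect. In particular, we

- Identify two prior properties that bound the cost of adding any number of covariates (Theorem 1). Predictive consistency alone does not make this cost vanish.
- Prove an oracle inequality for the full R2D2 model, with truncated $R^2$, against sparse submodels (Theorem 2).
- Show that the resulting threshold $p\approx n^2$ for unit concentration is sharp up to logarithms (Theorem 3).
- Extend the upper bounds asymptotically to coin flips, assuming consistency and moment conditions on the posterior (Theorem 4).

### 1.1 Takeaways for modellers

Within these settings, the results support three recommendations.

**(1) Learn both the noise level and the signal scale.** A prior on $R^2$ does this. Fixing $R^2$ can triple the mean squared error.

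**(2) The shape of the prior determines the gain, and cannot cause much loss.** The bound of Theorem 1 is the same for every shape.

**(3) Lower the Dirichlet concentration when $p$ is very large.** The full model matches submodels of size $s$ if $sp\log^2p=o(n^2)$ under concentration one. Under concentration $1/p$, it is enough that $s\log^2p=o(n)$.

### 1.2 Related work

#### 1.2.1 Covariate adjustment

Freedman (2008) showed that regression adjustment can hurt. Lin (2013) and Cohen and Fogarty (2024) give adjustments that asymptotically do no harm. Kelley and Wager (2026) study second-order errors for fixed $p$, and Bloniarz et al. (2016) treat the lasso under sparsity.

The closest efficiency result is that of Wager et al. (2016), who show that risk-consistent adjustments are efficient, using Gaussian designs or cross-estimation. These works allow heterogeneous effects, which we do not. Our Theorem 1 concerns the unmodified posterior, holds in finite samples, and needs neither consistency nor sample splitting.

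#### 1.2.2 Bayesian inference with large nuisance models

Shrinkage can bias a treatment effect (Hahn et al., 2018). Efficiency is usually obtained from Bernstein–von Mises theorems under smoothness or sparsity (Ray and van der Vaart, 2020; Yang, 2019; Castillo et al., 2024). Linero (2025) proves that certain expanded models are asymptotically efficient when a parametric submodel is true. Barbier et al. (2021) and Sáenz and Sur (2026) study mismatched posteriors when $p$ is proportional to $n$. We know of no earlier finite-sample efficiency bound that is uniform over $p$, the truth and the shape of the prior.

R2D2 priors are due to Zhang et al. (2022), and we use the normal kernel of Aguilar and Bürkner (2023). Superharmonic marginal densities were used by Stein (1981) to estimate a normal mean. We combine them with the classical bound on the logarithmic gradient of a positive supersolution (Moser, 1961), applied to a function of the *assignment*.

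### 1.3 Structure of this paper

Section 2 defines the setting and Section 3 the two prior properties. Section 4 compares the full model with selected submodels, and Section 5 treats coin flips. Section 6 discusses limitations. The main proofs are in the appendices.

## 2 Methods

### 2.1 Key concepts

**Data and model.** Let $z$ be the treatment vector, $X$ the matrix of $p$ covariates and $u\ne0$ the vector of untreated outcomes. The assignment $z$ is independent of $(X,u)$, and we observe $X$, $z$ and
$$y=\alpha^*z+u.$$
The working model, which may be wrong, is
$$y\sim\mathrm{normal}(\alpha z+f,\ \sigma^2I),\qquad v:=\sigma^2.$$
The nuisance prior on $(f,\sigma)$ may depend on $X$, but not on $z$ or $\alpha$.

Integrating out an intercept with a flat prior amounts to centring all vectors. We regard them as elements of $\mathbb R^N$, where $N=n-1$ with an intercept and $N=n$ without. We write $|\cdot|$ for the Euclidean norm.

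**Spherical trials.** A trial is *spherical* if one of the following holds.

- **(S1)** Given $(X,u,|z|)$, the direction of $z$ is uniform, as it is for independent centred normal doses. Here $X$ and $u$ are arbitrary and the model may be nonlinear.
- **(S2)** The vector $z\neq0$ is arbitrary, for example binary. The law of $(OX,Ou)$ is the same for all orthogonal $O$, and $f=X\beta$ with a prior on $(\beta,\sigma)$ that does not involve $X$.

Case (S2) covers i.i.d. centred normal rows $(x_i,u_i)$ with any covariance, also after standardising the columns. This is the leading case in the trial theory of Riha et al.

In spherical trials, $\mathbb E$ is conditional on $(X,u,|z|)$ under (S1), and on $z$ and the Gram matrix of $(X,u)$ under (S2). Given that Gram matrix, $(X,u)$ is a uniform rotation of a fixed matrix. The posterior depends only on inner products, so we may rotate $z$ instead. Thus (S2) reduces to (S1).

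**Evaluating precision.** With $\hat\alpha$ the posterior mean, define
$$\mathcal R^2=\max\big\{\mathbb E(\hat\alpha-\alpha^*)^2,\ \mathbb E\operatorname{Var}(\alpha\mid y)\big\}.$$
This controls both the actual and the reported error.

**Benchmarks.** Adjusting by a fixed vector $f_0$ gives the estimator $z\cdot(y-f_0)/|z|^2$, with root mean squared error
$$\mathcal R_0(f_0)=\frac{|u-f_0|}{\sqrt N\,|z|}.$$
The unadjusted estimator $\hat\alpha_0$ has $f_0=0$. Least squares in a submodel with projection $P$ of rank $s<N-2$ has mean squared error
$$\frac{N(N-2)}{(N-s)(N-s-2)}\,\mathcal R_0(Pu)^2,\tag{1}$$
because $|(I-P)z|^2/|z|^2$ has a $\mathrm{Beta}((N-s)/2,s/2)$ law. So $\mathcal R_0(Pu)$ is a stricter benchmark than fitting that submodel.

### 2.2 Illustrative example: Part 1

Consider (S1) with $X^TX=NI_p$, a flat prior on $\alpha$, and $\beta_j\mid\sigma\sim\mathrm{normal}(0,\sigma^2W/p)$ for fixed $W$. The prior signal variance is $W\sigma^2$ for every $p$, so this prior is predictively consistent when $\sigma^2$ has a finite mean.

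Let $P$ project onto the columns of $X$, and put $\omega=(1+WN/p)^{-1}$ and $\Omega=I-P+\omega P$. Then $\hat\alpha=z^T\Omega y/z^T\Omega z$. If $u$ is standard normal noise, the mean squared error averaged over $u$ is $\mathbb E[z^T\Omega^2z/(z^T\Omega z)^2]$. As $p/N\to\gamma$, its ratio to the unadjusted error tends to
$$\frac{1-\gamma+\gamma\omega^2}{(1-\gamma+\gamma\omega)^2}.$$
This exceeds 3 for $\gamma=0.9$ and $W=8.1$. It is unbounded along $\omega=1-\gamma\to0$.

## 3 Properties of good priors

### 3.1 Intuition

> **Desideratum 1: Free noise.** For a given signal, the prior should not resist a larger noise variance.

> **Desideratum 2: Free scale.** Rescaling signal and noise together should change the prior by a power that does not grow with model size.

The first property limits how sensitive the marginal likelihood can be to the assignment. The second makes the error $\hat\alpha-\alpha^*$ one component of that sensitivity.

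### 3.2 Formalisation

**Definition 1 (Free noise).** A nuisance prior has *free noise* if it can be written as $\rho(v,\vartheta)\,dv\,\lambda(d\vartheta)$, where $\lambda$ is $\sigma$-finite, $f$ is a function of $\vartheta$, and $\rho$ is nondecreasing in $v$.

**Definition 2 (Scale index).** A nuisance prior has *scale index* $\kappa>0$ if the prior on $(\sigma,f/\sigma)$ is the product of $\sigma^{\kappa-1}d\sigma$ and a measure that is finite on bounded sets.

**Theorem 1 (Cost of adding covariates).** *Consider a spherical trial with a flat prior on $\alpha$. Suppose that the nuisance prior has free noise and scale index $\kappa<N-4$, and that the posterior is almost surely proper. Then $\mathbb E\hat\alpha=\alpha^*$ and*
$$\mathcal R\le\frac{N-1}{N-\kappa-4}\,\mathcal R_0(0).$$

We call the following an *$R^2$ prior*:
$$f=\sigma\sqrt W\,g,\qquad W=\frac{R^2}{1-R^2},\qquad R^2\sim\mathrm{Beta}(a,b),\qquad p(v)\propto v^a.\tag{2}$$
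Here $v$, $R^2$ and $g$ are independent, and $W$ may be truncated to $W\le\overline W$. The *shape* $g$ can have any probability law. It may come from a shrinkage prior or, under (S1), from a Gaussian process, a tree ensemble or a neural network.

**Corollary 1.** *In a spherical trial with a flat prior on $\alpha$, every $R^2$ prior with a proper posterior satisfies*
$$\mathcal R\le\Lambda\,\mathcal R_0(0),\qquad\Lambda=\frac{N-1}{N-2a-6},$$
*provided $N>2a+6$. The posterior is proper for almost every $u$.*

*Proof.* The scale index is $2a+2$. With $\tau^2=vW$ we have $f=\tau g$, and $(v,\tau^2)$ has density proportional to
$$(\tau^2)^{a-1}\Big(\frac{v}{v+\tau^2}\Big)^{a+b}\mathbf 1\{v\ge\tau^2/\overline W\}.$$
This is nondecreasing in $v$. Propriety is checked in Appendix A. ∎

### 3.3 Illustrative example: Part 2

Riha et al. use $N=150$ and $(a,b)=(1,2)$. With these values, prior (2) gives $\Lambda=149/142<1.05$. However many covariates are added, the loss is below five per cent.

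Both desiderata matter. The prior in Part 1 can be given any scale index without changing $\hat\alpha$, but it lacks free noise. A flat prior on $(\beta,v)$ has free noise, but its index is $\kappa=p+2$. For $u$ orthogonal to $X$, equation (1) then gives an inflation factor asymptotic to $N/(N-p)$ when $N-p\to\infty$. So the dependence on $\kappa$ in Theorem 1 is asymptotically sharp.

## 4 R2D2 priors and selected submodels

We now ask whether the full model also collects the gains available through selection. Assume that the columns satisfy $|x_j|^2\le N$. The R2D2 prior is the case of (2) with $f=X\beta$ and
$$\beta_j\mid\sigma,\psi\sim\mathrm{normal}(0,\sigma^2\psi_j),\qquad\psi=W\phi,\qquad\phi\sim\mathrm{Dirichlet}(c,\dots,c).$$
In this section $p\ge2$, $a\ge1$, $1\le\overline W<\infty$, and $\alpha$ has a flat prior.

### 4.1 When selection is unnecessary

For $1\le s\le p$, define
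$$L=\sqrt{scp}+s\log\frac3{\min(c,1)},\qquad B(\beta)^2=|X\beta|^2+N|\beta|^2.$$
We also use the dual pair of norms
$$\|\zeta\|_*^2=|\zeta|^2+\overline W\max_j(x_j\cdot\zeta)^2,\qquad\|w\|=\max_{\|\zeta\|_*\le1}\zeta\cdot w.$$
The norm $\|u\|\le|u|$ measures the part of $u$ that the prior must treat as noise.

**Theorem 2 (Oracle inequality).** *Consider a spherical trial with this truncated R2D2 prior. Suppose that $N\ge4a+12$, $L\le N/4$ and $\overline W\log(pN)\log N\le N$. For every $\beta$ with at most $s$ nonzero entries,*
$$\mathcal R\le\Lambda\,\mathcal R_0(X\beta)+C\sqrt{\frac LN}\;\frac{B(\beta)}{\|u\|}\;\mathcal R_0(0),$$
*where $C$ depends only on $a$ and $b$.*

The comparator $\beta$ may be chosen by an oracle who knows $(X,u)$. There is no condition on correlations among the covariates, and the truth need not be sparse. Under (S1) it need not be linear.

**Corollary 2.** *Consider spherical trials with this prior, and fix $a,b,\overline W,K$ and $\sigma_*>0$. Let $u=f^*+\varepsilon$, where $|f^*|^2=O_P(N)$ and $\varepsilon\sim\mathrm{normal}(0,\sigma_*^2I)$ is independent of $(X,f^*)$. If $L\log p=o(N)$, then*
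$$\mathcal R\le(1+o_P(1))\min\big\{\mathcal R_0(X\beta):\ \beta\text{ is }s\text{-sparse},\ B(\beta)^2\le KN\big\}.$$

The condition is $sp\log^2p=o(N^2)$ for $c=1$, and $s\log^2p=o(N)$ for $c=1/p$.

### 4.2 When selection helps

**Theorem 3 (Dilution).** *Consider a spherical trial with the truncated R2D2 prior, $c=1$ and fixed $a,b,\overline W$. Let the columns of $X$ be independent and uniform on the sphere of radius $\sqrt N$. Suppose that $N\to\infty$ and $p/(N\log N)^2\to\infty$. With probability tending to one over $X$, uniformly in $u\neq0$,*
$$\mathbb E(\hat\alpha-\hat\alpha_0)^2=o\big(\mathcal R_0(0)^2\big).$$

For example, let $u=x_1+\varepsilon$ with $\sigma_*=1$, and let $p=\lfloor N^r\rfloor$. Adjusting for $x_1$ halves the mean squared error. With $c=1$, the full model asymptotically achieves this gain if $r<2$ and gains nothing if $r>2$. With $c=1/p$ it achieves the gain for every $r$. The two priors have the same distribution of $R^2$.

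## 5 Coin-flip assignment with arbitrary covariates

We now work in $\mathbb R^n$ and allow proper priors on $\alpha$ and $\sigma^2$. Assume the following.

- **(C1)** The $z_i$ are i.i.d. from a fixed bounded law with mean 0 and variance 1, such as a standardised Bernoulli law. The effect $\alpha^*$ is fixed.
- **(C2)** We have $f=\mu\mathbf 1+\sigma\sqrt Wg$, with flat $\mu$, untruncated $R^2\sim\mathrm{Beta}(a,b)$ and any shape. The prior density of $\alpha$ is fixed, bounded, positive and continuous. That of $v$ is fixed, positive and $C^2$. These components are independent, and the posterior is proper.
- **(C3)** Under the joint law of the data and one posterior draw,
$$\log\sigma=O_P(1),\qquad z\cdot f=o_P(n),\qquad\textstyle\sum_i(|u_i|^3+|f_i|^3)=O_P(n).$$

The middle condition in (C3) amounts to consistency for $\alpha$, with no rate. The posterior of $f$ need not contract.

**Theorem 4.** *Assume (C1)–(C3). Let $f_0$ be a function of $(X,u)$ with $\sum_i|f_{0i}|^3=O_P(n)$ and $n/|u-f_0|^2=O_P(1)$. Suppose that either*

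1. *$f_0$ is a constant vector; or*
2. *the shape is R2D2 with $a\ge1$, the columns are centred with $|x_j|^2\le n$, and $f_0$ is a constant plus $X\beta$, where $\beta$ is $s$-sparse, $B(\beta)^2=O_P(n)$ and $L=o(n)$.*

*Then the posterior of $t=n(\alpha-\alpha^*)/|u-f_0|$ is within $o_P(1)$ in total variation of a random distribution whose mean $\bar t$ and variance $V$ satisfy*
$$\limsup\mathbb E\,\bar t^{\,2}\le1,\qquad\limsup\mathbb EV\le1.$$

To first order, $|u-f_0|/n$ is the standard error after adjusting by $f_0$. Case 1 therefore corresponds to Corollary 1 and case 2 to Corollary 2.

## 6 Discussion

In spherical trials, free noise and a bounded scale index make it almost costless to keep all covariates. Whether the full model matches a selected one is a separate question. It depends on how cheaply the prior can move variance to a few covariates, which $L$ measures and the distribution of $R^2$ does not.

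The results have several limitations. First, the effect is constant. Second, they concern precision, and make no claim about interval coverage or predictive scores. Third, the oracle does not see the assignment. Fourth, Theorems 2 and 3 truncate $R^2$ and leave a logarithmic gap. Finally, (C3) is assumed, and we do not derive it from conditions on the prior.

## Appendix A: Proof of Theorem 1

**Notation for Appendices A–C.** Put $h=|z|(\alpha-\alpha^*)$ and rescale $z$ to be uniform on the unit sphere. Let $\varphi_v$ be the $\mathrm{normal}(0,vI)$ density and $\Pi$ the nuisance prior, and set
$$m(w)=\int\varphi_v(w-f)\,\Pi(df,dv),\qquad d=N-\kappa>4.$$
The posterior density of $h$ is proportional to $m(w)$ at $w=u-hz$. Write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for posterior moments, and put
$$\bar h=\langle h\rangle,\qquad M^2=\mathbb E\bar h^2,\qquad D^2=\mathbb E\operatorname{Var}(h).$$
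In these units $\mathcal R=\max(M,D)$ and $\mathcal R_0(f_0)=|u-f_0|/\sqrt N$.

**Lemma A.1.** *Suppose the prior has free noise and scale index $\kappa$, and $f/\sigma$ is bounded. On $\mathbb R^N\setminus\{0\}$, the function $m$ is then smooth, positive and homogeneous of degree $-d$, and $\Delta m\le0$.*

*Proof.* By Definition 2, $m$ is a mixture of the functions $\int_0^\infty\sigma^{-d-1}\varphi_1(w/\sigma-\tilde f)\,d\sigma$ under a finite measure on bounded $\tilde f$. This gives the first three claims.

Outside a countable set, a nondecreasing $\rho$ is a positive mixture of indicators $\mathbf 1\{v>v_0\}$ with $v_0\ge0$. For $v_0>0$ the heat equation gives
$$\Delta\int_{v_0}^\infty\varphi_v\,dv=-2\varphi_{v_0}\le0.$$
The mean value inequality for superharmonic functions passes to $v_0=0$ by monotone convergence, and to $m$ by Tonelli's theorem. Hence $\Delta m\le0$. ∎

**Proposition A.2.** *Let $m$ have the properties in Lemma A.1. Fix $f_0$, and put*
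$$\xi=u-f_0,\qquad Y=-h\,f_0\cdot\nabla\log m(w),\qquad\delta^2=\mathbb E\langle Y^2\rangle.$$
*If $\delta<\infty$, then*
$$(d-3)D^2=M^2+(N-2)\,\mathbb E[(\xi\cdot z)\bar h]+\mathbb E\operatorname{Cov}(h,Y),\tag{3}$$
$$(d-4)\max(M,D)\le(N-1)|\xi|/\sqrt N+\delta.\tag{4}$$

*Proof.* For $z\in\mathbb R^N$ outside the span of $u$, define
$$H_k(z)=\int h^km(u-hz)\,dh\quad(k=0,1,2),\qquad H=H_0.$$
Derivatives of $m$ of order $j$ are $O(|w|^{-d-j})$, so we may differentiate under the integral. Since $m$ is comparable to $|w|^{-d}$, the moment $\langle h^2\rangle$ is bounded on the unit sphere.

*Step 1: the gradient bound.* We have $\Delta H=\int h^2\Delta m(u-hz)\,dh\le0$, and $H$ is homogeneous of degree $-1$. In polar coordinates this gives $\Delta_SH\le(N-3)H$ for the spherical Laplacian. Equivalently,
$$\Delta_S\log H+|\nabla_S\log H|^2\le N-3.$$
Take smooth cutoffs $\chi\uparrow1$ that vanish near $\pm u/|u|$ and satisfy $\mathbb E|\nabla_S\chi|^2\to0$. They exist because the sphere has dimension at least three. Multiply by $\chi^2$ and integrate by parts. The quantity $A_\chi=\mathbb E\chi^2|\nabla_S\log H|^2$ then satisfies
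$$A_\chi\le N-3+2\big(A_\chi\,\mathbb E|\nabla_S\chi|^2\big)^{1/2}.$$
Pass to the limit. The radial derivative of $\log H$ is $-1$, so
$$\mathbb E|\nabla\log H|^2\le N-2.\tag{5}$$

*Step 2: posterior moments as derivatives.* Since $u=w+hz$, Euler's identity gives
$$u\cdot\nabla m(w)=-d\,m(w)-h\,\partial_h[m(u-hz)].$$
Integration by parts in $h$ yields $u\cdot\nabla H_k=(d-k-2)H_{k+1}$ for $k=0,1$. Directly, $f_0\cdot\nabla H_k=H\langle h^kY\rangle$. Using $u=\xi+f_0$ and $\bar h=H_1/H$, we obtain
$$(d-2)\bar h=\xi\cdot\nabla\log H+\langle Y\rangle,\tag{6}$$
$$(d-3)\operatorname{Var}(h)-\bar h^2=\xi\cdot\nabla\bar h+\operatorname{Cov}(h,Y).\tag{7}$$

*Step 3: averaging.* The function $\bar h$ is homogeneous of degree $-1$, and $\Delta_S(\xi\cdot z)=-(N-1)\,\xi\cdot z$. Integration by parts on the sphere gives
$$\mathbb E[\xi\cdot\nabla\bar h]=(N-2)\,\mathbb E[(\xi\cdot z)\bar h].$$
The same cutoffs justify this, because $\bar h$ is bounded and $\xi\cdot\nabla\bar h$ is integrable by (7). This proves (3).

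Put $\nu=|\xi|/\sqrt N$. By (5) and (6), $(d-2)M\le(N-1)\nu+\delta$, which gives (4) if $M\ge D$. If $D>M$, then (3) and the Cauchy–Schwarz inequality give $(d-3)D^2\le D^2+(N-2)\nu D+\delta D$, and (4) follows again. ∎

**Proof of Theorem 1.** Restrict the prior to $|f|\le j\sigma$. This keeps the scale index. It also keeps free noise, since it multiplies $\rho$ by a nondecreasing indicator. For large $j$, Lemma A.1 and (4) with $f_0=0$ give the claimed bound for the restricted prior.

The restricted marginals increase to $m$, so $H_0$ and $H_2$ converge monotonically. By propriety and Fatou's lemma, the limiting posterior has a finite second moment almost surely. Then $H_1$ converges by domination, and Fatou's lemma transfers both bounds. Finally, $\bar h(-z)=-\bar h(z)$ gives unbiasedness. ∎

**Propriety in Corollary 1.** Let $\epsilon$ be standard normal and let $\mathrm E$ average over $\epsilon$ and the prior on $f/\sigma$. Anderson's inequality gives
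$$\int_{|w|\le1}m=\kappa^{-1}\mathrm E\,|f/\sigma+\epsilon|^{-\kappa}\le\kappa^{-1}\mathrm E\,|\epsilon|^{-\kappa}<\infty.$$
Also, $\mathbb EH$ is a multiple of $\int m(w)|w-u|^{1-N}dw$. This converges at infinity by homogeneity. Locally it is a convolution of integrable functions, so it is finite for almost every $u$.

## Appendix B: Proof of Theorem 2

Constants $C$ depend only on $a$ and $b$. Put
$$\Sigma_\psi=I+X\operatorname{diag}(\psi)X^T,\qquad q_\psi(w)=w^T\Sigma_\psi^{-1}w.$$
Integrating out the coefficients and $v$ shows that $m(w)$ is proportional to the prior mean of
$$\ell_\psi(w)=(\det\Sigma_\psi)^{-1/2}q_\psi(w)^{-d/2}.$$
Since $\psi$ is bounded, $m$ is smooth off the origin and has all the properties in Lemma A.1. Since $\zeta^T\Sigma_\psi\zeta\le\|\zeta\|_*^2$, we also have $q_\psi(w)\ge\|w\|^2$.

Fix the comparator $\beta\ne0$ and a set $S$ of size $s$ containing its support. Write $f_0=X\beta$, $B=B(\beta)$ and
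$$\Gamma_\psi(w)=(f_0^T\Sigma_\psi^{-1}w)^2/B^2.$$
We show that posterior residuals are nearly orthogonal to $f_0$. This is a Bayesian counterpart of the optimality conditions of the lasso.

**Lemma B.1 (Moving variance to $S$).** *Let $L\le N/4$ and $1\le\overline W\le\infty$, and put $\eta=(\sqrt{scp}+2s)/N$, so that $\eta\le2L/N\le1/2$. A prior draw $\psi$ can be coupled with a vector $\psi'$ whose law is at most $e^{CL}$ times the prior, such that for all $w$*
$$\det\Sigma_{\psi'}\le e^{N\eta}\det\Sigma_\psi,\qquad q_{\psi'}\le\frac{q_\psi-\Gamma_\psi}{1-\eta}.$$

*Proof.* Let $W_0=\sqrt{scp}/N$. Let $U_j$ be independent and uniform on $[1/N,2/N]$ for $j\in S$, and zero otherwise. Set
$$W_1=(1-\eta)W+W_0,\qquad\psi'=W_1\phi+U.$$
Then $|\psi'|_1\le(1-\eta)W+\eta\le\overline W$.

The density of $W$ is proportional to $W^{a-1}(1+W)^{-a-b}$. Because $a\ge1$, $W\le2W_1$ and $1+W_1\le2(1+W)$, the law of $W_1$ is at most $2^{2a+b}$ times that of $W$. The prior density of $\psi$ is
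$$\pi(x)\propto|x|_1^{\,a-cp}(1+|x|_1)^{-a-b}\prod_jx_j^{c-1},\qquad |x|_1\le\overline W.$$
When $x-U$ has positive entries and $|x-U|_1\ge W_0$,
$$\frac{\pi(x-U)}{\pi(x)}\le2^{a+b}\Big(1+\frac{2s}{NW_0}\Big)^{cp}\prod_{j\in S}(1-U_j/x_j)^{c-1}.$$
The middle factor is at most $e^{2\sqrt{scp}}$. The mean of $(1-U_j/x_j)^{c-1}\mathbf 1\{U_j<x_j\}$ is at most 1 if $c\ge1$. If $c<1$, it is at most 3 when $x_j\ge3/N$, and at most $Nx_j/c\le3/c$ otherwise. Averaging over $U$ proves the bound on the law of $\psi'$.

Next, $\Sigma_{\psi'}\preceq\Sigma_\psi+X\operatorname{diag}(W_0\phi+U)X^T$. The added matrix has trace at most $N\eta$ and $\Sigma_\psi\succeq I$, which gives the determinant bound.

Finally, $\Sigma_{\psi'}\succeq(1-\eta)(\Sigma_\psi+X_SX_S^T/N)$. The ridge identity gives
$$(1-\eta)\,q_{\psi'}(w)\le\min_{\gamma\in\mathbb R^S}\big\{q_\psi(w-X_S\gamma)+N|\gamma|^2\big\}.$$
Minimise over multiples of $\beta$ and use $q_\psi(f_0)+N|\beta|^2\le B^2$. ∎

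**Lemma B.2.** *For all $w\ne0$, we have $|f_0\cdot\nabla\log m(w)|\le CB\sqrt{NL}/\|w\|$.*

*Proof.* Lemma B.1 gives $\ell_{\psi'}\ge e^{-CL}\ell_\psi\exp\{d\,\Gamma_\psi/(2q_\psi)\}$. Average over the coupling and use the bound on the law of $\psi'$. Writing $\mathrm E_w$ for the prior reweighted by $\ell_\psi(w)$, we get
$$\mathrm E_w\exp\{d\,\Gamma_\psi/(2q_\psi)\}\le e^{CL}.$$
By Jensen's inequality, $\mathrm E_w[\Gamma_\psi/q_\psi]\le CL/d$. Therefore
$$|f_0\cdot\nabla\log m|=d\,\Big|\mathrm E_w\frac{f_0^T\Sigma_\psi^{-1}w}{q_\psi}\Big|\le\frac{dB}{\|w\|}\,\mathrm E_w\sqrt{\Gamma_\psi/q_\psi}\le\frac{CB\sqrt{NL}}{\|w\|}.\qquad∎$$

**Lemma B.3.** *We have $\mathbb E\langle h^2/\|w\|^2\rangle\le C|u|^2/(N\|u\|^2)$.*

*Proof.* Let $z_\perp$ be the component of $z$ orthogonal to $u$, and put $J=\|z_\perp\|_*/|z_\perp|^2$. Since $z_\perp\cdot w=-h|z_\perp|^2$, we have $|h|\le J\|w\|$. Choose $\zeta$ with $\|\zeta\|_*=1$ and $\zeta\cdot u=\|u\|$. Then $\|u\|\le\|w\|+|h||\zeta\cdot z|$, so
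$$\frac{|h|}{\|w\|}\le\min\Big\{J,\ \frac{|h|\,(1+J|\zeta\cdot z|)}{\|u\|}\Big\}.$$

For a unit vector $e$, we have $\mathbb P(|e\cdot z|>t)\le2\exp(-Nt^2/2)$. Hence, outside an event of probability $CN^{-6}$,
$$|z_\perp|^2\ge\tfrac12,\qquad(\zeta\cdot z)^2\le\frac{C\log N}N,\qquad\max_j(x_j\cdot z_\perp)^2\le C\log(pN).$$
These bounds and $\overline W\log(pN)\log N\le N$ give $J|\zeta\cdot z|\le C$.

In all cases $J^2\le2N^2/|z_\perp|^2$, and $\mathbb E|z_\perp|^{-4}\le C$. By Cauchy–Schwarz, the exceptional event contributes at most $C/N$. To finish, use $\|u\|\le|u|$ and the bound $\mathbb E\langle h^2\rangle\le C|u|^2/N$ from Corollary 1. ∎

**Proof of Theorem 2.** Lemmas B.2 and B.3 give $\delta\le CB\sqrt L\,|u|/\|u\|$. Insert this in (4) and use $d-4\ge N/2$. The case $\beta=0$ is Corollary 1. ∎

**Proof of Corollary 2.** Since $\sqrt x\ge\log x$, we have $L\ge\max(s,\log p)$. So the conditions of Theorem 2 eventually hold.

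We have $\varepsilon\cdot u=N\sigma_*^2(1+o_P(1))$ and $\|\varepsilon\|_*^2=O_P(N\log p)$. Hence $N/\|u\|^2=O_P(\log p)$, and the remainder in Theorem 2 is $o_P(\mathcal R_0(0))$ uniformly in $\beta$.

A union bound shows that the squared projections of $\varepsilon$ onto the spans of $(f^*,X_S)$, $|S|=s$, are all $O_P(s\log p)=o_P(N)$. Thus $|u-X\beta|^2\ge N\sigma_*^2(1-o_P(1))$ uniformly, while $|u|^2=O_P(N)$. ∎

## Appendix C: Proof of Theorem 3

Write $\phi_j=G_j/\sum_kG_k$ with independent standard exponential $G_j$. For a unit vector $e$, the variables $Z_j=G_j(x_j\cdot e)^2$ have mean one. Since $2\sqrt{Z_j}\le G_j+(x_j\cdot e)^2$, the mean of $\exp(c_0\sqrt{Z_j})$ is bounded for an absolute constant $c_0>0$.

Truncate $Z_j$ at $p$ and apply Chernoff's bound with parameter $\pm c_0/(2\sqrt p)$. For fixed $\eta\in(0,1)$ this gives
$$\mathbb P\Big(\Big|p^{-1}\textstyle\sum_jZ_j-1\Big|>\eta\Big)\le C_\eta\exp(-c_\eta\sqrt p).$$
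The same holds for the mean of the $G_j$. A $1/4$-net of the sphere has $9^N=\exp(o(\sqrt p))$ points. By a union bound and Markov's inequality, with probability tending to one over $X$, the event
$$\|X\operatorname{diag}(\phi)X^T-I\|_{\rm op}\le\eta\tag{8}$$
fails with prior probability at most $\exp(-c'_\eta\sqrt p)$.

For every $\psi$ and $w$,
$$\exp(-N\overline W/2)\le|w|^d\ell_\psi(w)\le(1+N\overline W)^{d/2}.$$
So the posterior of $\psi$ is at most $\exp(O(N\log N))$ times the prior. Hence (8) has posterior probability $1-o(1)$, uniformly in $u$ and $z$.

Given $\psi$, the posterior of $h$ is a Student distribution. Under (8) its variance is
$$\frac{\min_hq_\psi(u-hz)}{(d-3)\,q_\psi(z)}\ge\frac{1-\eta}{1+\eta}\cdot\frac{|u|^2-(u\cdot z)^2}{d-3}.$$
Let $\eta\to0$ slowly. The law of total variance gives $D^2\ge(1-o(1))|u|^2/N$, while Corollary 1 gives $M^2\le(1+o(1))|u|^2/N$. By (3) with $f_0=0$, we get $\mathbb E[(u\cdot z)\bar h]\ge(1-o(1))|u|^2/N$. Therefore
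$$\mathbb E(\bar h-u\cdot z)^2=M^2-2\,\mathbb E[(u\cdot z)\bar h]+|u|^2/N=o(|u|^2/N).\qquad∎$$

## Appendix D: Proof of Theorem 4

Here we put $h=\alpha-\alpha^*$, $r=u-f$, $e=(r-hz)/\sigma$ and $\xi=u-f_0$. Stochastic orders refer to the data and one posterior draw.

**Step 1: posterior identities.** Given $(f,\sigma)$, the likelihood of $h$ is normal with centre $z\cdot r/|z|^2=o_P(1)$ and variance $v/|z|^2$. By (C2) and (C3), $h=o_P(1)$ and $|e|^2=O_P(n)$.

Suppose a real parameter has conditional log posterior density $l$, with $|l''|\le Kn$ within distance one of its current value. If $|l'|\ge T\sqrt n$, a shift by $\pm n^{-1/2}$ multiplies the density by at least $\exp(T-K/2)$. These two conditions therefore hold together with probability at most $2\exp(K/2-T)$. So a local bound $l''=O_P(n)$ implies $l'=O_P(\sqrt n)$.

Apply this to $\log v$ with $(\mu,vW,g)$ fixed, and then to $\log\sigma$ with $(\mu/\sigma,W,g)$ fixed. In both cases the prior contributes $O_P(1)$ to $l'$ and $l''$. We obtain
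$$|e|^2=n+O_P(\sqrt n),\qquad e\cdot(u-hz)/\sigma=n+O_P(\sqrt n).\tag{9}$$

We also have $f_0\cdot e=o_P(n)$. For the constant part of $f_0$, the flat intercept gives $\mathbf 1\cdot e\sim\mathrm{normal}(0,n)$. In case 2, condition on $(\alpha,\mu,\sigma)$ and put $w=y-\alpha z-\mu\mathbf 1$, so that $|w|^2=O_P(n)$. The coupling of Lemma B.1, with $N=n$, multiplies the likelihood of $\psi$ by at least
$$\exp\{-n\eta/2-\eta|w|^2/v+\Gamma_\psi/(2v)\}.$$
As in Lemma B.2, this gives $\Gamma_\psi=O_P(L)$. Given $\psi$, the vector $e$ is normal with mean $\Sigma_\psi^{-1}w/\sigma$ and covariance at most $I$. Hence $X\beta\cdot e=O_P(\sqrt{nL})=o_P(n)$.

With (9), it follows that $|r|^2/v$ and $r\cdot\xi/v$ both equal $n+o_P(n)$.

**Step 2: rescaling.** Put $\hat\xi=\xi/|\xi|$, $k=|\xi|r/(nv)$ and $\gamma=|\xi|^2/(nv)$. The posterior is proportional to
$$\pi(\alpha)\exp\{t\,k\cdot z-\gamma t^2|z|^2/(2n)\}\,dt\;Q(df,dv),$$
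where $\pi$ is the prior density of $\alpha$ and $Q$ does not depend on $z$. Let $G$ be the set of $(f,v)$ for which
$$\gamma+\frac{|\xi|^2}n\le K,\qquad\sum_i\big(|k_i|^3+|\hat\xi_i|^3\big)\le\frac K{\sqrt n},\qquad\big||k|^2-\gamma\big|+|\hat\xi\cdot k-1|\le\delta_n.$$
This set does not depend on $z$ either. Choose $\delta_n\to0$ slowly. By Step 1, the event that $(f,v)\in G$, $|t|\le\delta_n\sqrt n$, $\big||z|^2/n-1\big|\le\delta_n$ and $|\hat\xi\cdot z|\le K$ has limiting probability as close to one as we wish when $K$ is large. We discard data with $Q(G)=0$.

**Step 3: tightness of $t$.** By (C1), $\log\mathbb E\exp(xz_i)\le x^2/2+C|x|^3$ for all real $x$. For $(f,v)\in G$, $|t|\le\delta_n\sqrt n$ and large $n$, this gives
$$\mathbb E_z\exp\{t(k-\hat\xi)\cdot z-(1-\delta_n)\gamma t^2/2\}\le\exp(-t^2/4).$$
Restrict $z$ as in Step 2. The expected unnormalised mass of $G\times\{T<|t|\le\delta_n\sqrt n\}$ is then at most
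$$CQ(G)\int_{|t|>T}\exp(K|t|-t^2/4)\,dt.$$
Pairing $t$ with $-t$ shows that $G\times[-1,1]$ has mass at least $c_KQ(G)$ for some $c_K>0$. Hence $t$ is tight.

For large $K$ and $T$, the posterior is therefore close in total variation to the law proportional to
$$\exp\{\theta\cdot z-|\theta|^2/2\}\,dt\,dQ\quad\text{on }[-T,T]\times G,\qquad\theta=tk.$$
From now on, $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to this law.

**Step 4: the two bounds.** Integration by parts in $t$ has nonpositive boundary terms and gives
$$\langle|\theta|^2-\theta\cdot z\rangle\le1.\tag{10}$$
We also use approximate integration by parts in $z$, as in Carmona and Hu (2006). By Taylor's theorem,
$$|\mathbb Ez_iF-\mathbb E\partial_iF|\le C\,\mathbb E\sup|\partial_i^2F|,$$
where the supremum varies the $i$th coordinate over a bounded interval. For large $n$ we have $|\theta_i|\le1$, so this variation changes the weights in $\langle\cdot\rangle$ by a bounded factor.

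Take $F=\langle\theta_i\rangle$ and sum over $i$. The error is at most $C\,\mathbb E\langle\sum_i|\theta_i|^3\rangle=o(1)$, so
$$\mathbb E\langle\theta\cdot z\rangle=\mathbb E\big[\langle|\theta|^2\rangle-|\langle\theta\rangle|^2\big]+o(1).$$
With (10), this gives $\mathbb E|\langle\theta\rangle|^2\le1+o(1)$. Since $\hat\xi\cdot\theta=t+o(1)$ uniformly, $\mathbb E\langle t\rangle^2\le1+o(1)$.

Next take $F=\hat\xi_i\langle t\rangle$ and sum. The error is at most $CT\,\mathbb E\langle\sum_i|\hat\xi_i|\theta_i^2\rangle=o(1)$ by Hölder's inequality. Hence
$$\mathbb E\operatorname{Var}(t)=\mathbb E\operatorname{Cov}(t,\hat\xi\cdot\theta)+o(1)=\mathbb E[(\hat\xi\cdot z)\langle t\rangle]+o(1)\le1+o(1).$$
Finally, let $K,T\to\infty$ slowly, and use the point mass at zero on the discarded data. ∎
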